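\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\FP}{\mathrm{FP}}

\title{\bf On the Shortest Binary Functional Batch Codes with a Constant Number of Servers per Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary linear functional batch code stores $k$ bits on $n$ servers so that any $t$ linear combinations of these bits can be read from pairwise disjoint sets of servers. With two servers per query, the simplex code is asymptotically the shortest such code. In this work, we solve the corresponding problem for every fixed integer $r\ge3$. As $k\to\infty$, the shortest codes with $n/t\to r$ have length $(1+o(1))\big((r-1)!\,2^{k+1}\big)^{1/(r-1)}$, and recovery sets of size at most $r$ suffice. This is the value of the counting bound for dimension $k+1$ instead of $k$, so exactly one information bit is lost. More generally, fix any real limit $c\ge2$ of $n/t$, and any bound, at least two, on the size of the recovery sets. Then the shortest codes asymptotically lose at most one bit, and they meet the counting bound if a vanishing fraction of the queries may be excluded.
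\end{abstract}

\section{Introduction}

Batch codes, introduced in \cite{IKOS}, spread simultaneous read requests over the servers of a distributed storage system. The closely related PIR codes \cite{FVY} only have to serve batches in which one request is repeated. In the functional versions of both, due to Zhang, Etzion and Yaakobi \cite{ZEY}, a user may ask for any linear combination of the $k$ information bits; see also \cite{HKRS,KRS,LR,YY}. Oksner, Hollmann, Riet and Skachek \cite{OHRS} studied functional batch codes of locality $r$, in which each query is answered by at most $r$ servers. They proved lower bounds on the length and compared them with a construction for $r=2$.

We call the ratio $n/t$ of the length to the batch size the \emph{overhead} of the code. The simplex code has length $2^k-1$ and serves any $2^{k-1}$ queries with locality two. This was conjectured in \cite{HKRS}, strengthening a conjecture in \cite{ZEY}, and was recently proved; see \cite{EZ}. It is natural to ask what replaces the simplex code when the overhead and the locality are equal to some $r\ge3$.

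Counting recovery sets suggests an answer. If $n\sim rt$, then $\binom{n}{r-1}\ge(1-o(1))2^k$, and the simplex code meets this bound for $r=2$. Our main result, Theorem~\ref{thm:main}, is that for every fixed $r\ge3$ the shortest binary linear codes with $n\sim rt$ have instead
\[
\binom{n}{r-1}\sim 2^{k+1}\qquad(k\to\infty).
\]
The lower bound holds even for repeated queries and unrestricted recovery sets. The construction serves arbitrary batches with locality $r$, in every large dimension. The factor $2$ is caused by the few queries that are sums of $r-2$ stored symbols: serving them forces almost every vector to be a sum of $r-1$ columns in two different ways.

We also treat every fixed real overhead $c\ge2$ and every fixed locality $r\ge2$, including $r=\infty$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Asymptotically, the shortest length lies between the counting bounds for dimensions $k$ and $k+1$. It is strictly above the first of these if $c\ge3$ and $r\ge3$. If a vanishing fraction of the queries may be excluded, then it equals the counting bound for dimension $k$.

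The construction has two steps. The first serves repeated queries, and builds on recent constructions of asymptotically perfect covering codes \cite{Liu,Nilsson}. The second, Theorem~\ref{thm:lift}, passes from repeated queries to arbitrary batches at no asymptotic cost.

\section{Preliminaries and notation}

We write $[n]=\{1,\dots,n\}$, and $x\sim y$ for $x/y\to1$. A $j$-set is a set with $j$ elements. All codes are binary and linear, and are given by a $k\times n$ generator matrix with columns $g_1,\dots,g_n$. For $I\subseteq[n]$, put $g(I)=\sum_{i\in I}g_i$.

\begin{definition}
A set $I\subseteq[n]$ is a \emph{recovery set} for the query $a\in\ff_2^k$ if $g(I)=a$.
\end{definition}

In \cite{OHRS}, supersets of such sets are also called recovery sets. This makes no difference in the next definition.

\begin{definition}
Let $\emptyset\ne A\subseteq\ff_2^k$, and let $r$ be a positive integer or $\infty$. A $k\times n$ matrix is an $[n,k,t,r]$ \emph{functional batch code for $A$} if any $t$ queries from $A$, repetitions allowed, have pairwise disjoint recovery sets of size at most $r$. It is a \emph{functional PIR code for $A$} if this holds whenever the $t$ queries are equal. If $A$ is not mentioned, then $A=\ff_2^k$. In that case the minimum lengths are denoted by $\FB(k,t,r)$ and $\FP(k,t,r)$, respectively.
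\end{definition}

Given a real number $c\ge2$ and $r\in\{2,3,\dots\}\cup\{\infty\}$, we put
\[
s=\min\{r,\lfloor c\rfloor\},\qquad
\varphi=\begin{cases}1&\text{if }s=r,\\ s+1-c&\text{if }s<r,\end{cases}
\qquad \sigma=\frac{s\varphi}{c},\qquad \lambda=\frac{\binom{n}{s-1}}{2^k}.
\]
In a shortest code of overhead $c$, recovery sets of size less than $s$ turn out to be rare. Therefore a fraction of at least about $\varphi$ of a typical repeated batch must be served by $s$-sets, and these occupy a fraction $\sigma$ of the servers. Note that $0<\sigma\le1$, with $\sigma=1$ exactly when $c$ is an integer and $c\le r$. For a given $k$, minimizing $n$ means minimizing $\lambda$.

\begin{example}
For $c=r=3$ we have $s=3$ and $\sigma=1$. The counting bound $\lambda\ge\sigma-o(1)$ reads $n\ge(\sqrt2-o(1))2^{k/2}$. We will see that the shortest codes have $\lambda\to2$, that is, $n\sim2\cdot2^{k/2}$.
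\end{example}

A \emph{matching} is a family of pairwise disjoint sets. Given nonnegative weights on the edges of a hypergraph, the \emph{load} of a vertex is the total weight of the edges containing it. The \emph{codegree} of two distinct vertices is the total weight of the edges containing both. We use the following form of the Frankl--R\"odl--Pippenger theorem.

\begin{theorem}[Kahn \cite{Kahn}]\label{thm:kahn}
For every integer $j\ge2$ and $\eps>0$ there is $\alpha>0$ with the following property. Suppose that a weighted hypergraph has edges of sizes between $2$ and $j$, all loads at most $1$, and all codegrees at most $\alpha$. Then it has a matching whose size is at least $1-\eps$ times the total weight.
\end{theorem}

We also use McDiarmid's inequality \cite{McD}. If $X$ is a function of $m$ independent variables, and changing one of them changes $X$ by at most $\Delta$, then $\Pr(X\ge\E X+x)\le\exp(-2x^2/(m\Delta^2))$ for $x>0$.

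The next lemma shows that a few additional queries cost few additional servers.

\begin{lemma}\label{lem:patch}
Let $r$ be finite, $2r\eps\le1$ and $\eps t\ge4(k+1)$. Every $[n,k,t,r]$ functional PIR code for $A$ has a set of at most $2(2r\eps)^{1/r}n$ columns that serves, with locality $r$, every batch of at most $\eps t$ queries from $A$.
\end{lemma}

\begin{proof}
Keep each column independently with probability $p=(2r\eps)^{1/r}$. With probability at least $1/2$, at most $2pn$ columns are kept. The $t$ disjoint recovery sets of a nonzero query survive independently, each with probability at least $2r\eps$. By Chernoff's bound, fewer than $r\eps t$ of them survive with probability at most $e^{-r\eps t/4}<2^{-k-1}$. So for some choice of at most $2pn$ columns, every nonzero query in $A$ retains at least $r\eps t$ disjoint recovery sets. A batch can then be served greedily, since at each step fewer than $r\eps t$ columns are in use.
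\end{proof}

\subsection*{Prior results}

By counting labellings of the servers, it is shown in \cite[Corollary 1]{OHRS} that an $[n,k,t,r]$ functional batch code with $n\ge t+r$ satisfies
\[
n\ge t-\frac{t+1}{2r}+\big((2^k-1)(r-1)!\big)^{1/r}.
\]
When $t$ has order $2^{k/(r-1)}$, the right-hand side is $(1-\frac1{2r}+o(1))t$. Lower bounds that count the recovery sets of repeated queries appear in \cite{ZEY} and \cite[Section 4]{KRS}. Part (a) of Theorem~\ref{thm:lower} below is an argument of that kind.

The closest earlier construction is \cite[Construction 1]{ZEY}. If $r-1$ divides $k$, it gives a functional PIR code of locality $r$ with $t=2^{k/(r-1)}$ and $n=r(t-1)$. For these codes $\lambda\to r^{r-1}/(r-1)!$, which grows exponentially with $r$. For arbitrary batches and even $r$, a direct sum of $r/2$ simplex codes has locality $r$ and overhead tending to $r$, but its length has order $2^{2k/r}$. The question whether repeated queries are the hardest to serve is studied in \cite{LR}.

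\section{Lower bounds on the minimal length}

In this section, we prove the counting bound and show that it cannot be attained when $s\ge3$.

\begin{theorem}\label{thm:lower}
Fix $c\ge2$ and $r\ge2$, possibly $r=\infty$. Consider a sequence of $[n,k,t,r]$ functional PIR codes for sets $A$, where $k\to\infty$, $n/t\to c$ and $|A|\sim2^k$. Let $\lambda_0=\liminf\lambda$.
\begin{enumerate}
\item[(a)] We have $\lambda_0\ge\sigma$.
\item[(b)] If $A=\ff_2^k$ and $s\ge3$, then $\lambda_0\ge\sigma/\big(1-\frac{\varphi}{2sc}\big)>\sigma$.
\item[(c)] If $A=\ff_2^k$, $s\ge3$ and $\sigma=1$, then $\lambda_0\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\lambda\to\lambda_0<\infty$. Since $2^n\ge|A|$, both $n$ and $t$ tend to infinity. For each nonzero $a\in A$, fix a family $\cF_a$ of $t$ disjoint recovery sets of size at most $r$. Let $p_a$ of them have size less than $s$, and let $e_a$ have size $s$. If $s=r$, then $e_a+p_a=t$. Otherwise, we use $n\ge p_a+se_a+(s+1)(t-p_a-e_a)$. In both cases, uniformly in $a$,
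\begin{equation}\label{eq:sizes}
e_a+sp_a\ge(\varphi-o(1))t .
\end{equation}
There are $O(n^{s-1})=O(2^k)$ sets of size less than $s$, so $\sum_ap_a=O(2^k)$.

Call an $s$-set \emph{used} if it belongs to some $\cF_a$. For an $(s-1)$-set $I$, let $nD(I)$ be the number of $z\notin I$ such that $I\cup\{z\}$ is used. By (\ref{eq:sizes}),
\begin{equation}\label{eq:total}
\sum_ID(I)=\frac sn\sum_ae_a\ge(\sigma-o(1))2^k .
\end{equation}
Two distinct used sets with the same sum are disjoint. Hence, for every $v\in\ff_2^k$,
\begin{equation}\label{eq:fibre}
\sum_{I:\,g(I)=v}D(I)\le1 .
\end{equation}
As $D(I)\le1$, part (a) follows from (\ref{eq:total}). In particular, $2^k=\Theta(n^{s-1})$.

From now on, $A=\ff_2^k$ and $s\ge3$. Call an $(s-1)$-set $I$ \emph{low} if $g(I)$ is a sum of at most $s-2$ columns. Call it \emph{single} if it is not low and no other $(s-1)$-set has the same sum. By (\ref{eq:fibre}),
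\begin{equation}\label{eq:low}
\sum_{I\text{ low}}D(I)=O(n^{s-2})=o(2^k).
\end{equation}
By (\ref{eq:total})--(\ref{eq:low}), at least $(\sigma-o(1))2^k$ vectors are sums of $(s-1)$-sets that are not low. If $S$ is the number of single sets, then all but $S$ of these vectors have at least two representations. Therefore
\begin{equation}\label{eq:double}
\binom n{s-1}\ge(2\sigma-o(1))2^k-S .
\end{equation}

It remains to bound $S$. For an $(s-2)$-set $J$, let $nf_J$ and $nu_J$ be the numbers of $z\notin J$ for which $J\cup\{z\}$ is single and low, respectively. Then $(s-1)S=n\sum_Jf_J$. We claim that, uniformly in $J$,
\begin{equation}\label{eq:f}
f_J\le1-\frac{\varphi}{sc}+o(1)\qquad\text{and}\qquad f_J\le1-\sigma+s^2u_J+o(1).
\end{equation}
If $g(J)=0$, then every $J\cup\{z\}$ is low, because $s\ge3$, and so $f_J=0$. Otherwise, consider the query $a=g(J)$. If $z\notin J$ and $z\in E\in\cF_a$, then
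\[
g(J\cup\{z\})=g(E\setminus\{z\}),
\]
and only the first of these two sets contains $z$. Thus $J\cup\{z\}$ is low if $|E|<s$, and it is not single if $|E|\le s$. This gives $nu_J\ge p_a-s$ and $nf_J\le n-se_a-p_a$. By (\ref{eq:sizes}), both $se_a+p_a\ge(\varphi-o(1))t/s$ and $se_a\ge(\sigma-o(1))n-s^2p_a$. The claim follows.

The first inequality in (\ref{eq:f}) gives $S\le(1-\frac\varphi{sc}+o(1))\binom n{s-1}$. Together with (\ref{eq:double}), this proves (b).

Finally, let $\sigma=1$. By (\ref{eq:total}), the slacks in the $2^k$ inequalities (\ref{eq:fibre}) add up to $o(2^k)$. In particular, $\sum_{I\text{ single}}(1-D(I))=o(2^k)$. Count the triples $(J,y,z)$ in which $J\cup\{y\}$ is single and $J\cup\{z\}$ is low. If $J\cup\{y,z\}$ is used, then $y$ is counted in $D(J\cup\{z\})$. If it is not used, then $z$ is not counted in $D(J\cup\{y\})$. Hence
\[
n^2\sum_Jf_Ju_J\le(s-1)n\Big(\sum_{I\text{ low}}D(I)+\sum_{I\text{ single}}(1-D(I))\Big)=o(n^s).
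\]
By the second inequality in (\ref{eq:f}),
\[
\sum_Jf_J^2\le s^2\sum_Jf_Ju_J+o(n^{s-2})=o(n^{s-2}).
\]
The Cauchy--Schwarz inequality gives $\sum_Jf_J=o(n^{s-2})$, that is, $S=o(2^k)$. Now (c) follows from (\ref{eq:double}).
\end{proof}

\section{Upper bounds on the minimal length}

In this section, we prove the following counterpart of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Fix $c\ge2$ and $r\ge2$, possibly $r=\infty$. There are sequences of codes, one code for each large $k$, of the following two kinds:
\begin{enumerate}
\item[(a)] $[n,k,t,r]$ functional batch codes for sets $A$, with $|A|\sim2^k$, $n/t\to c$ and $\lambda\to\sigma$;
\item[(b)] $[n,k,t,r]$ functional batch codes for all queries, with $n/t\to c$ and $\lambda\to2\sigma$.
\end{enumerate}
\end{theorem}

\subsection{Serving repeated queries}

\begin{proposition}\label{prop:seed}
Let $0<\eps<1/c$. In every residue class modulo $s-1$ there is a $k_0$ for which there exist a $k_0\times n_0$ matrix, a set $A_0\subseteq\ff_2^{k_0}$ and a nonzero $\zeta_0\in\ff_2^{k_0}$ such that:
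\begin{enumerate}
\item[(i)] $n_0^{s-1}/((s-1)!\,2^{k_0})$ differs from $\sigma$ by at most $\eps$;
\item[(ii)] $|A_0|\ge(1-\eps)2^{k_0}$ and $A_0\cup(A_0+\zeta_0)=\ff_2^{k_0}$;
\item[(iii)] every $a\in A_0$ has at least $(1/c-\eps)n_0$ disjoint recovery sets, of sizes between $s$ and $\min\{r,s+1\}$.
\end{enumerate}
\end{proposition}

The columns will form $m$ blocks with random labels, and sets of $s-1$ blocks with the same label sum will be assigned different lines of a finite plane. We take this device from the covering codes in \cite[Section 4]{Liu}, where it is credited to \cite{Hex,Nilsson}. There it gives one representation of almost every vector by $s-1$ columns. Here we need linearly many disjoint representations, and we must control the exceptional vectors well enough to obtain (ii).

Fix $\tau$ with $\max\{0,\sigma-\eps/2\}<\tau<\sigma$; in particular, $\tau<1$. Let $H=\ff_2^h$, fix a nonzero $\zeta\in H$, and put $q=2^{\lfloor h/(4s)\rfloor}$. Let $m$ be the largest integer with $\binom m{s-1}\le\tau q|H|$. In this subsection, asymptotic notation refers to $h\to\infty$, and all estimates are uniform in the vectors and indices involved. For large $h$,
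\[
\binom m{s-1}\sim\tau q|H|,\qquad m\ge q^4,\qquad |H|\le(2q)^{4s},
\]
and $m$ is bounded by a fixed power of $q$.

Given labels $b_1,\dots,b_m\in H$, the \emph{sum} of $I\subseteq[m]$ is $b(I)=\sum_{i\in I}b_i$. Call an $(s-1)$-set $I$ \emph{active} if it is disjoint from every other $(s-1)$-set whose sum is $b(I)$ or $b(I)+\zeta$.

\begin{lemma}\label{lem:labels}
The labels can be chosen so that, for every $v\in H$:
\begin{enumerate}
\item[(L1)] $O(1)$ sets of size at most $s-2$ have sum $v$;
\item[(L2)] $(1+o(1))\tau q$ sets of size $s-1$ have sum $v$;
\item[(L3)] all but $O(1)$ of the sets in (L2) are active.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly, and identify subsets of $[m]$ with vectors in $\ff_2^m$. Linearly independent sets have independent uniform sums. Put $p=10s$, so that $|H|q^{-p/2}\to0$. We show that each property holds with probability $1-o(1)$.

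(L1) The probability that some $p$ linearly independent sets of size at most $s-2$ have a common sum is at most
\[
|H|\cdot O(m^{s-2}/|H|)^p=|H|\cdot O(q/m)^p=o(1).
\]
If this does not happen, then fewer than $2^p$ such sets have any given sum.

(L2) For an $(s-1)$-set $I$, put $X_I=\mathbf1[b(I)=v]-1/|H|$. Expand $\E(\sum_IX_I)^{2p}$ as a sum over $2p$-tuples of sets. A tuple contributes zero if some index lies in exactly one of its $2p$ entries. In every other tuple, the union of the sets has at most $p(s-1)$ elements. So there are $O(m^{(s-1)\min\{j,p\}})$ such tuples of rank $j$. Each contributes at most $(2/|H|)^j$, since $|X_I|\le1$ and $\E|X_I|\le2/|H|$. Thus the moment is $O(q^p)$, and $\Pr(|\sum_IX_I|>q^{3/4})=O(q^{-p/2})$. Now take a union bound over $v$.

(L3) A \emph{$v$-clash} is a pair $(I,I')$ of distinct intersecting $(s-1)$-sets with $b(I)=v$ and $b(I')\in\{v,v+\zeta\}$. Call a family of $v$-clashes \emph{free} if its sets, listed with multiplicity, are linearly independent. The probability that some $v$ has a free family of size $p$ is at most
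\[
|H|\cdot O(m^{2s-3}/|H|^2)^p=|H|\cdot O(q^2/m)^p=o(1).
\]
Suppose that there is no such family. Let $U$ be the union of the sets in a maximal free family of $v$-clashes, so $|U|=O(1)$. For any $v$-clash $(I,I')$, one of $I$, $I'$ and $I\triangle I'$ lies in the span of the family, and hence is a subset of $U$. In each case $I$ meets $U$. By (L1), only $O(1)$ sets of size $s-1$ and sum $v$ meet $U$.
\end{proof}

Fix such labels. By (L1) and (L2), for every $v\in H$:
\begin{equation}\label{eq:degrees}
\begin{aligned}
&\text{each index lies in $(1+o(1))\tau q$ sets of size $s$ and sum $v$;}\\
&\text{each pair of indices lies in $(1+o(1))\tau q$ sets of size $s+1$ and sum $v$.}
\end{aligned}
\end{equation}
Call an $(s+1)$-set \emph{proper} if its labels are distinct and nonzero. Each vector occurs $O(q)$ times as a label, by (L1) if $s\ge3$ and by (L2) if $s=2$. So $O(mq)$ pairs of indices have equal labels or include a zero label. By (\ref{eq:degrees}), only $O(mq^2)=o(m^2q)$ sets of size $s+1$ and sum $v$ are not proper.

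For each $u\in H$, the active sets with sum $u$ are disjoint, and there are at most $q$ of them. Assign to these sets $I$ distinct lines $L_I$ through the origin of $\ff_q^2$. Let $W_{i,u}=L_I$ if $i$ lies in an active set $I$ with sum $u$, and let $W_{i,u}=\ff_q^2$ otherwise. If $I\subseteq[m]$ and $|I|\ge s-1$, then
\begin{equation}\label{eq:plane}
\sum_{i\in I}W_{i,u}=\ff_q^2\quad\text{unless $I$ is an active set with sum $u$.}
\end{equation}
Indeed, the sum is smaller than the plane only if all its terms are the same line.

Put $d=2|H|$, and define
\[
Y=(\ff_q^2)^H\times\ff_q^{(s-2)d+1},\qquad W_i=\Big(\prod_{u\in H}W_{i,u}\Big)\times\ff_q^{(s-2)d+1}\subseteq Y.
\]
Over $\ff_q$, the space $Y$ has dimension $(s-1)d+1$, and $W_i$ has codimension at most $|H|$. Let $\pi_u:Y\to\ff_q^2$ be the projection onto the plane indexed by $u$. By (\ref{eq:plane}), every active set $I$ satisfies
\[
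\sum_{i\in I}W_i=Y_I:=\{y\in Y:\pi_{b(I)}(y)\in L_I\},\qquad\dim Y_I=(s-1)d.
\]
Given $\ff_q$-linear maps $P_i:\ff_q^d\to W_i$, call an $(s-1)$-set $I$ \emph{regular} if it is active and $(x_i)_{i\in I}\mapsto\sum_{i\in I}P_ix_i$ is a bijection onto $Y_I$.

\begin{lemma}\label{lem:maps}
The maps $P_i$ can be chosen so that:
\begin{enumerate}
\item[(P1)] for every $v\in H$, all but $O(m)$ of the $s$-sets with sum $v$ have only regular $(s-1)$-subsets;
\item[(P2)] $\pi_uP_i$ is onto $\ff_q^2$ whenever $W_{i,u}=\ff_q^2$;
\item[(P3)] for every proper set $F$, with sum $v$, and every $i\in F$,
\[
\sum_{l\in F\setminus\{i\}}P_l\big(\ker(\pi_{v+b_l}P_l)\big)=Y.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with an estimate. Let $Z=Z_1+\dots+Z_j$ be a vector space over $\ff_q$ in which each $Z_l$ has codimension at most $\kappa$. Choose $e$ uniform vectors from each $Z_l$, all independently. They fail to span $Z$ with probability at most
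\begin{equation}\label{eq:span}
\frac{q^{\dim Z-je}}{q-1}+jq^{\kappa-e}.
\end{equation}
Indeed, $Z$ has fewer than $q^{\dim Z}/(q-1)$ hyperplanes. One that contains no $Z_l$ contains all the chosen vectors with probability $q^{-je}$. At most $jq^\kappa$ hyperplanes contain some $Z_l$. None of them contains every $Z_l$, so for each of them the probability is at most $q^{-e}$.

Now choose the $P_i$ independently and uniformly. Again each property holds with probability $1-o(1)$.

(P1) By (\ref{eq:span}), an active set fails to be regular with probability $O(1/q)$. By (L2) and (L3), the expected number of non-regular $(s-1)$-sets with a given sum is therefore $O(1)$. Adding this over the $m$ sums $v+b_i$, the expected number of $s$-sets with sum $v$ that have a non-regular $(s-1)$-subset is $O(m)$. By (\ref{eq:degrees}), changing one $P_i$ changes this number by $O(q)$. By McDiarmid's inequality, it exceeds its mean by $m$ with probability $\exp(-\Omega(m/q^2))=o(1/|H|)$.

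(P2) Each of the at most $m|H|$ conditions fails with probability at most $(q+1)q^{-d}$.

(P3) For $l\in F\setminus\{i\}$, put $Z_l=W_l\cap\ker\pi_{v+b_l}$. These spaces span $Y$, as we check in each plane $u$. Since the labels in $F$ are distinct, at most one $l$ has $v+b_l=u$. If there is none, apply (\ref{eq:plane}) to $F\setminus\{i\}$. Otherwise apply it to $F\setminus\{i,l\}$, whose sum is $u+b_i\ne u$.

Condition on the maps $\pi_{v+b_l}P_l$. Their kernels have dimension at least $d-2$, and the restrictions of the $P_l$ to these kernels are independent uniform linear maps into the $Z_l$. By (\ref{eq:span}) with $j=s$, $e=d-2$ and $\kappa=|H|+2$, the condition for $(F,i)$ fails with probability at most $q^{2s+1-d}+sq^{|H|+4-d}$. This is $O(q^{-|H|/2})$, while the number of pairs $(F,i)$ is at most a fixed power of $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
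Regard $H\times Y$ as $\ff_2^{k_0}$. The positions of the code are the pairs $(i,x)\in[m]\times\ff_q^d$, and the column in position $(i,x)$ is $(b_i,P_ix)$. Then $n_0=mq^d$ and $2^{k_0}=|H|q^{(s-1)d+1}$, so the ratio in (i) tends to $\tau$. Moreover, $k_0\equiv h+\lfloor h/(4s)\rfloor\pmod{s-1}$, so every residue class occurs for arbitrarily large $h$.

\emph{The set of queries.} Let $Q\subseteq H$ be the set of sums of $(s-2)$-sets. Put
\[
B=\{v\in H:v\notin Q\text{ or }v+\zeta\in Q\},\qquad A_0=B\times Y,\qquad\zeta_0=(\zeta,0).
\]
We have $B\cup(B+\zeta)=H$ and $|H\setminus B|\le m^{s-2}=o(|H|)$. This gives (ii).

Fix a query $(v,y)\in A_0$. Call an index $i$ \emph{exceptional} if it lies in an active set $I$ with sum $v+b_i$. If there is such an index, then $v=b(I\setminus\{i\})\in Q$. Since $v\in B$, we can then fix an $(s-2)$-set $J$ with sum $v+\zeta$. Every exceptional $i$ lies in $J$, since otherwise $J\cup\{i\}$ would meet $I$ and have sum $b(I)+\zeta$. So at most $s-2$ indices are exceptional. For every other index $i$, the affine map
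\[
\psi_i:\ff_q^d\to\ff_q^2,\qquad\psi_i(x)=\pi_{v+b_i}(y+P_ix),
\]
is onto, by (P2). Call $(i,x)$ \emph{inner} if $\psi_i(x)\in L_I$ for some active $I$ with sum $v+b_i$, and \emph{outer} otherwise. By (L2) and (L3), each non-exceptional index has $(1-\tau+o(1))q^d$ outer positions.

For any set $E\subseteq[m]$ with sum $v$, each solution of
\begin{equation}\label{eq:solve}
\sum_{i\in E}P_ix_i=y
\end{equation}
gives a recovery set $\{(i,x_i):i\in E\}$. We cover almost all inner positions by such sets of size $s$, and almost all outer positions by such sets of size $s+1$.

\emph{Recovery sets of size $s$.} Consider the $s$-sets $E$ with sum $v$ that have no exceptional index and only regular $(s-1)$-subsets. By (\ref{eq:degrees}) and (P1), there are $(1+o(1))\tau mq/s$ of them. Let $i\in E$. The set $E\setminus\{i\}$ is regular and has sum $v+b_i$. So a value $x_i$ extends to a solution of (\ref{eq:solve}) exactly when $\psi_i(x_i)\in L_{E\setminus\{i\}}$, and the extension is then unique. Hence there are $q^{d-1}$ solutions. Discard the at most $sq^{d-2}$ solutions with $\psi_i(x_i)=0$ for some $i\in E$.

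The remaining recovery sets, over all $E$, are pairwise disjoint. Indeed, a position $(i,x)$ in one of them determines the line through $\psi_i(x)\ne0$, hence the set $E\setminus\{i\}$, and hence the solution. We obtain $(\tau/s-o(1))n_0$ disjoint recovery sets, all consisting of inner positions.

\emph{Recovery sets of size $s+1$.} Consider the proper sets $F$ with sum $v$ and no exceptional index. By (\ref{eq:degrees}), there are $(1+o(1))\tau m^2q/(s(s+1))$ of them, and each index lies in at most $(1+o(1))\tau mq/s$ of them. For $i\in F$, the affine map
\[
(x_l)_{l\in F\setminus\{i\}}\longmapsto\Big(\sum_lP_lx_l,\ (\psi_l(x_l))_l\Big)\in Y\times(\ff_q^2)^s
\]
is onto: first choose the $x_l$ to obtain the required values $\psi_l(x_l)$, and then correct the first coordinate by (P3). So all its fibres have the same size. It follows that, in a uniformly random solution of (\ref{eq:solve}) for $F$, the variables $x_i$ and $\psi_l(x_l)$, $l\ne i$, are independent and uniform. Consequently, there are solutions with only outer positions, and they cover all the outer positions with index $i$ equally often.

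Fix a small $\eta>0$. For each $F$, spread the weight $(1-\eta)(1-\tau)q^d\cdot s/(\tau mq)$ evenly over these solutions. Every load is then at most $1-\eta+o(1)$. Two positions with the same index have codegree zero. Two distinct indices lie in $O(q)$ sets $F$, and each $F$ adds $O(1/(mq))$ to the load of a position. So all codegrees are $O(1/m)$. The total weight is $(1-\eta+o(1))(1-\tau)n_0/(s+1)$. As $\eta$ is arbitrary, Theorem~\ref{thm:kahn} gives $((1-\tau)/(s+1)-o(1))n_0$ disjoint recovery sets, all consisting of outer positions.

If $s=r$, we take only the sets of size $s$, and note that $\sigma/s=1/c$. If $s<r$, we take both families, and note that
\[
\frac\sigma s+\frac{1-\sigma}{s+1}=\frac{\varphi+c}{c(s+1)}=\frac1c.
\]
Since $0<\sigma-\tau<\eps/2$, property (iii) holds for large $h$.
\end{proof}

\subsection{From repeated queries to arbitrary batches}

In a batch, each query comes with its own matching of recovery sets, and we must choose disjoint representatives from these matchings. Theorem~\ref{thm:kahn} does not apply directly, since many queries may use the same pair of servers. The next lemma permits this, provided that such pairs stay inside cells of bounded size. For a different relaxation of the codegree condition, see \cite{KK}.

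\begin{lemma}\label{lem:round}
For every integer $r\ge2$, every $K\ge1$ and $0<\eps<1$, there is $\delta=\delta(r,K,\eps)>0$ such that the following holds for all $t\ge K/\delta$. Let a set be partitioned into at most $t$ \emph{cells} of size at most $K$. Let $M_1,\dots,M_t$ be matchings, each consisting of at most $t$ nonempty subsets of size at most $r$. Suppose that, for any two distinct cells, there are at most $\delta t$ pairs $(\ell,R)$ such that $R\in M_\ell$ and $R$ meets both cells. Then there are at least $\frac1t\sum_\ell|M_\ell|-\eps t$ pairwise disjoint sets, taken from matchings $M_\ell$ with distinct indices $\ell$.
\end{lemma}

\begin{proof}
An \emph{item} is a pair $(\ell,R)$ with $R\in M_\ell$. Its \emph{pieces} are the nonempty intersections of $R$ with the cells. For a subset $T$ of a cell, let $tp(T)$ be the number of items having $T$ as a piece; there is at most one for each $\ell$. Put $\eta=\eps2^{-K}/4$, and discard every item that has a piece $T$ with $p(T)<\eta$. There are at most $2^Kt$ possible pieces, so at most $\eps t^2/4$ items are discarded.

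Each cell $C$ now picks an independent uniform index $\ell_C\in[t]$, and \emph{opens} all the pieces in $C$ of the sets in the original matching $M_{\ell_C}$. The open pieces are pairwise disjoint, and $T$ is open with probability $p(T)$.

Form a hypergraph whose vertices are the indices $\ell\in[t]$ and the pieces. Each remaining item $(\ell,R)$ gives an edge, consisting of $\ell$ and the pieces of $R$, with the random weight
\[
\frac1t\prod_{T\text{ a piece of }R}\frac{\mathbf1[T\text{ is open}]}{p(T)} .
\]
This weight has mean $1/t$ and is at most $\eta^{-r}/t$. A matching of edges of positive weight corresponds to disjoint sets $R$ with distinct indices $\ell$. Two vertices lie in at most $\max\{1,\delta t\}=\delta t$ common edges, so all codegrees are at most $\delta\eta^{-r}$.

The load of an index $\ell$ is a sum of at most $t$ weights and has mean at most $1$. Two of these weights are independent unless their sets meet a common cell. So each is correlated with at most $rK\le r\delta t$ of them.

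The load of a piece $T$ is zero unless $T$ is open. Given that $T$ is open, it is a sum of at most $tp(T)$ weights, each of mean $1/(tp(T))$. Two of these weights are conditionally independent unless their sets meet a common cell other than that of $T$. By the hypothesis, each is correlated with at most $r\delta t$ of them.

In both cases the (conditional) mean is at most $1$, and the (conditional) variance is at most $r\delta\eta^{-2r}$. So the expected excess of any load over $1$ is at most $\sqrt{r\delta}\,\eta^{-r}$. By lowering weights, we can make all loads at most $1$ while losing at most the sum of the excesses. There are at most $(2^K+1)t$ vertices. Hence, for some outcome, the remaining weight is at least
\[
\frac1t\sum_\ell|M_\ell|-\frac{\eps t}4-(2^K+1)\sqrt{r\delta}\,\eta^{-r}t,
\]
and it is at most $t$. If $\delta$ is small enough, then the last term is at most $\eps t/4$, and Theorem~\ref{thm:kahn}, applied to the edges of positive weight, loses at most a further $\eps t/2$.
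\end{proof}

We obtain the cells from an algebraic lifting. The Vandermonde matrix used for it is that of the concatenation construction for covering codes \cite{Dav}.

\begin{theorem}\label{thm:lift}
Let $2\le s\le r$ be integers. Fix a $k_0\times n_0$ matrix and a nonempty set $A_0\subseteq\ff_2^{k_0}$ such that every $a\in A_0$ has $t_0\ge1$ disjoint recovery sets, of sizes between $s$ and $r$. Then, as $u\to\infty$, there are functional batch codes for $A_0\times\ff_2^{(s-1)u}$ with parameters
\[
\big[\,(1+o(1))n_02^u,\ k_0+(s-1)u,\ t_02^u,\ r\,\big].
\]
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_{n_0}$ be the given columns, and let $\cF_a$ be the given family of recovery sets for $a$. Fix $\nu$ with $2^\nu\ge n_0$, and let $\cR$ be the ring $\ff_{2^\nu}\times\ff_{2^{\nu+1}}$. Every large $u$ is a nonnegative integer combination of $\nu$ and $\nu+1$, so $X=\ff_2^u$ can be made an $\cR$-module. The point is that $\cR$ does not grow with $u$. Choose $\beta_1,\dots,\beta_{n_0}\in\cR$ whose pairwise differences are units. In position $(i,x)\in[n_0]\times X$, place the column
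\[
(g_i,\ x,\ \beta_ix,\ \dots,\ \beta_i^{s-2}x).
\]

\emph{Recovery sets.} Consider a query $(a,y_0,\dots,y_{s-2})\in A_0\times X^{s-1}$ and a set $E\in\cF_a$. The system
\[
\sum_{i\in E}\beta_i^jx_i=y_j\qquad(0\le j\le s-2)
\]
has a solution, since any $s-1$ of the $\beta_i$ give an invertible Vandermonde matrix. Fix one solution $(z_i)_{i\in E}$. Put $\gamma_i=\prod_{l\in E\setminus\{i\}}(\beta_i-\beta_l)$, which is a unit. By Lagrange interpolation in each factor of $\cR$, we have $\sum_{i\in E}\beta_i^j\gamma_i^{-1}=0$ for $0\le j\le|E|-2$. Since $|E|\ge s$, the sets
\[
\{(i,\ z_i+\gamma_i^{-1}x):i\in E\},\qquad x\in X,
\]
are recovery sets, and they partition $E\times X$. Letting $E$ range over $\cF_a$, we get a matching of $t=t_02^u$ recovery sets for the query.

If $(i,x_i)$ and $(l,x_l)$ are distinct positions in one of these sets, then
\[
\gamma_ix_i+\gamma_lx_l=\gamma_iz_i+\gamma_lz_l.
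\]
We call the vectors on the right-hand side the \emph{links} of the query. Each query has at most $n_0^2$ links.

\emph{Cells.} Fix $0<\eps<1/(4r)$. Define constants, independent of $u$, by $\delta_0=1$ and
\[
K_j=n_0|\cR|^{1+n_0^2/\delta_j},\qquad\delta_{j+1}=\min\{\delta_j/2,\ \delta(r,K_j,\eps)/K_j^3\}.
\]
Consider any batch of $t$ queries, with matchings $M_1,\dots,M_t$. The \emph{frequency} of $w\in X$ is the fraction of the $t$ queries that have $w$ as a link. The frequencies add up to at most $n_0^2$. So there is a $j\le n_0^2/\eps$ for which the frequencies lying in $(\delta_{j+1},\delta_j]$ add up to at most $\eps$. Set aside the at most $\eps t$ queries that have a link with such a frequency, and replace their matchings by empty ones.

Let $W$ be the submodule of $X$ generated by the vectors of frequency greater than $\delta_j$. There are at most $n_0^2/\delta_j$ such vectors. The maps $x\mapsto\gamma x+w$, with $\gamma$ a unit of $\cR$ and $w\in W$, form a group. As cells we take the sets $[n_0]\times O$, where $O$ is an orbit of this group. There are at most $2^u\le t$ cells, each of size at most $K_j$.

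Suppose that a set in $M_\ell$ meets two distinct cells, with orbits $O$ and $O'$. Then the $\ell$-th query has a link in $O+O'$. This link is not in $W$, because $O\ne O'$. So its frequency is at most $\delta_j$, and hence at most $\delta_{j+1}$. As $|O+O'|\le K_j^2$, there are at most $K_j^2\delta_{j+1}t$ such indices $\ell$. For each of them, at most $K_j$ sets of $M_\ell$ meet the two cells.

Thus Lemma~\ref{lem:round} applies with $K=K_j$, once $u$ is large. Since $j\le n_0^2/\eps$, the required size of $u$ does not depend on the batch. It follows that all but $2\eps t$ queries of any batch can be served.

Finally, the lifted matrix is a functional PIR code for $A_0\times X^{s-1}$ with batch size $t$, and $t$ is exponential in the dimension. By Lemma~\ref{lem:patch}, appending copies of at most $2(4r\eps)^{1/r}n_02^u$ of its columns takes care of any remaining $2\eps t$ queries. As $\eps$ is arbitrary, the theorem follows.
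\end{proof}

\subsection{Matching the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a small $\eps>0$. For each residue class modulo $s-1$, take a matrix from Proposition~\ref{prop:seed} and apply Theorem~\ref{thm:lift}, with locality $\min\{r,s+1\}$. Up to a factor $1+o(1)$, the lifting preserves both $t/n$ and $n^{s-1}/2^k$. So for every large $k$ we obtain a functional batch code for a set $A$, with
\[
t/n\ge1/c-2\eps,\qquad|\lambda-\sigma|\le2\eps,\qquad|A|\ge(1-\eps)2^k .
\]
Moreover, $A\cup(A+\zeta')=\ff_2^k$ for the nonzero vector $\zeta'=(\zeta_0,0)$. Let $\eps\to0$ sufficiently slowly as $k\to\infty$, and decrease $t$ if necessary so that $n/t\to c$. This proves (a).

For (b), take the code just constructed in dimension $k+1$. Apply to its columns a linear map onto $\ff_2^k$ with kernel $\{0,\zeta'\}$. Every query in $\ff_2^k$ has a preimage in $A$, so the new code serves every batch of $t$ queries. The length is unchanged, and therefore $\lambda$ is doubled.
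\end{proof}

We can now state the main result in terms of the minimum length.

\begin{theorem}\label{thm:main}
Fix an integer $r\ge3$, let $k\to\infty$, and put
\[
N=\big((r-1)!\,2^{k+1}\big)^{1/(r-1)}.
\]
\begin{enumerate}
\item[(a)] Functional PIR codes, of any locality, with $n\le(r+o(1))t$ have $n\ge(1-o(1))N$.
\item[(b)] If $t\sim\rho N/r$ for a fixed positive integer $\rho$, then
\[
\FP(k,t,\infty)\sim\FB(k,t,r)\sim rt.
\]
In particular, the bound in (a) is attained by functional batch codes of locality $r$.
\item[(c)] If $t\sim\rho N/r$ for a fixed real $\rho\in(0,1]$, then
\[
(1-o(1))\big(r!\,t\,2^k\big)^{1/r}\le\FB(k,t,r)\le(1+o(1))\big(r!\,t\,2^{k+1}\big)^{1/r}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $n\ge k\to\infty$, we can decrease $t$ so that $n/t\to r$. Now apply Theorem~\ref{thm:lower}(c) with overhead $r$ and unrestricted locality.

(c) The lower bound follows from $\sum_{i=1}^r\binom ni\ge t(2^k-1)$. For the upper bound, apply Theorem~\ref{thm:upper}(b) with $c=r\rho^{-(r-1)/r}\ge r$. Then $s=r$ and $\sigma=\rho^{(r-1)/r}$. The resulting codes have length $n\sim\rho^{1/r}N\sim(r!\,t\,2^{k+1})^{1/r}$, and their batch size is asymptotic to $n/c\sim t$. By Lemma~\ref{lem:patch}, any missing $o(t)$ queries can be served by $o(n)$ additional columns.

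(b) For $\rho=1$, part (c) gives $\FB(k,t,r)\le(1+o(1))rt$. For larger $\rho$, place $\rho$ such codes side by side. Conversely, a code of length $O(N)$ has $O(2^k)$ sets of size less than $r$. So some nonzero query has only $O(1)$ recovery sets of size less than $r$, and serving it $t$ times takes at least $rt-O(1)$ columns.
\end{proof}

\section{Numerical results}

By Theorem~\ref{thm:main}, the shortest codes with $n/t\to r$ have length $(C_r+o(1))2^{k/(r-1)}$, where $C_r=(2(r-1)!)^{1/(r-1)}$ for $r\ge3$. In Table~\ref{tab}, we compare $C_r$ with the constants given by the counting bound and by the construction in \cite{ZEY}. The latter was shown there to serve repeated queries, and it requires $r-1$ to divide $k$. By Stirling's formula, the ratio of the last column to $C_r$ tends to $e$.

\begin{table}[h!]
\centering
\small
\begin{tabular}{|c|c|c|c|}
\hline
$r$ & Counting bound & $C_r$ (Theorem~\ref{thm:main}) & Construction \cite{ZEY}\\
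\hline
3 & 1.414 & 2.000 & 3\\ \hline
4 & 1.817 & 2.289 & 4\\ \hline
5 & 2.213 & 2.632 & 5\\ \hline
6 & 2.605 & 2.993 & 6\\ \hline
10 & 4.147 & 4.479 & 10\\ \hline
\end{tabular}
\caption{Limits of $n/2^{k/(r-1)}$ for codes with $n/t\to r$.}
\label{tab}
\end{table}

\section{Conclusions}

We determined the asymptotic length of the shortest binary linear functional batch codes with a fixed integer overhead $r\ge3$. They carry exactly one information bit less than the counting bound allows. For these parameters, neither the restriction to locality $r$ nor the passage from repeated queries to arbitrary batches costs anything asymptotically.

Three questions remain open. First, when $s\ge3$ and $\sigma<1$, we have shown only that the least limit of $\lambda$ for codes serving all queries lies in $(\sigma,2\sigma]$. Second, we do not know whether Theorem~\ref{thm:main}(b) holds for non-integer $\rho>1$. Third, our construction is probabilistic and requires very large $k$, so explicit codes of moderate length with similar parameters would be of interest.

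\end{document}
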